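# An entropy threshold for faster-than-root-$n$ estimation in random rounded count GARCH(1,1) models with bounded innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random rounded count-valued GARCH (RRC-GARCH) model is fitted by least squares, at the rate $\sqrt n$. We ask whether this rate can be improved. We treat the stationary model of order (1,1) with a linear mean, positive coefficients, variance exponent $0<\tau<1$, and bounded nondegenerate innovations with an atom at one. The answer depends on the entropy rate $h$ of the counts and on the feedback coefficient $\psi$. For almost every parameter with $h<\log(1/\psi)$, the rate $\sqrt n$ is optimal. Suppose instead that $h>\log(1/\psi)$, and that the conditional mean can reach an integer along a history whose transition probabilities are bounded below. Then, for almost every such parameter, at least one linear combination of the coefficients has optimal rate $\sqrt{n\log n}$. An explicit estimator attains the parametric efficiency bound for these combinations without knowing $\tau$ or the innovation law. In a binomial example, all three coefficients have the faster rate almost everywhere in an explicit open set. The case $h=\log(1/\psi)$ is not treated.

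**Keywords:** Adaptive estimation, Bernoulli convolution, Count time series, Entropy rate, Local asymptotic normality, Random rounding operator

## 1 Introduction

Random rounding turns a real conditional mean into an integer without changing its expectation. Liu & Yuan (2013) used it to model integer-valued series, and Liu & Yuan (2024) built the RRC-GARCH model for counts on it. They estimate the mean parameters by ordinary and optimally weighted least squares (OLS and OWLS), and they leave likelihood methods for future work. Weiß & Zhu (2024) examine maximum likelihood for a related rounded ARMA model by simulation. The usual rate in stationary count autoregressions is $\sqrt n$, and in softplus INGARCH models it persists even at a stationary unit root (Lu & Zhu, 2026).

The RRC-GARCH model specifies more than two moments. Let $K_m$ be the law of a count whose conditional mean is the integer $m$. At the other values of the mean, the law is

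$$p(x\mid m\pm d)=(1-d)K_m(x)+dK_{m\pm1}(x),\qquad 0\le d\le1. \tag{1.1}$$

Some counts are therefore impossible at $m$ and have probability of order $d$ at $m+d$. This has the following consequence.

**Proposition 1.1.** *Under Assumption A of Section 2, let $\mathcal S_m$ be the support of $K_m$ and put $\alpha_m^\pm=1-K_{m\pm1}(\mathcal S_m)$ for $m\ge1$. Then $\alpha_m^+>0$, and the Fisher information $i(z)$ of $p(\cdot\mid z)$ satisfies*

$$i(m\pm d)=\alpha_m^\pm/d+O(1),\qquad 0<d\le1/2.$$

The information thus depends on how often the conditional mean comes close to an integer. The conditional mean is a power series in $\psi$ whose digits are the past counts. Its law is a relative of the Bernoulli convolutions, and it may be singular. Our question is what this law does to the rate of estimation.

For independent data whose density vanishes linearly at an endpoint, the rate $\sqrt{n\log n}$ is classical (Woodroofe, 1972; Weiss & Wolfowitz, 1973; Ibragimov & Has'minskii, 1981). For power series with independent digits, entropy thresholds for absolute continuity were obtained by Shmerkin (2014), building on Solomyak (1995) and Hochman (2014). Cheng et al. (2026) treat rational ratios. Bárány et al. (2022) allow dependent digits with parameter-dependent laws, under a transversality condition.

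These results do not settle our question. Our digits are dependent, their conditional probabilities can vanish, and we do not assume transversality. We also need the density at prescribed points, the integers, together with an error term and a proof of positivity.

Under Assumption A, our contributions are as follows.

- (a) For almost every parameter with $h\ne\log(1/\psi)$, the model is locally asymptotically normal at the rate $\sqrt{n\log n}$, with an information matrix $J$ that may be singular or zero.
- (b) Almost everywhere below the threshold, $J=0$ and no estimator improves on $\sqrt n$. Almost everywhere above it, $J\neq0$ provided that some integer is reachable in the sense of Section 3.
- (c) A one-step estimator attains the bound on the range of $J$. There, least squares has asymptotic efficiency zero.

Section 2 sets out the model, and Section 3 describes the conditional mean near the integers. Section 4 gives the lower bounds and the estimator. Section 5 works out an example, and Section 6 lists what remains open. All proofs are in Section S1 of the Supplementary Material, which follows Section 6.

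## 2 Background and the model

### 2.1 RRC-GARCH(1,1) model

Let $U$ be uniform on $[0,1]$. The variable $\odot_1(x,U)$ takes the values $\lfloor x\rfloor$ and $\lfloor x\rfloor+1$ and has mean $x$. The variable $\odot_2(x,U)$ takes the values $\lfloor\sqrt x\rfloor$ and $\lfloor\sqrt x\rfloor+1$ and has second moment $x$. The model is

$$N_t=\odot_1(\mu_t,U_{1t}),\qquad X_t=N_t+\odot_2(N_t^{2\tau},U_{2t})(\zeta_t-1),\qquad \mu_{t+1}=\omega+\phi X_t+\psi\mu_t. \tag{2.1}$$

The $U_{kt}$ are uniform, the $\zeta_t$ are identically distributed counts with mean one, and all are independent. The linear recursion is the one given by the Laplace link $L_\sigma$, $\sigma\ge0$, with an intercept $c_0\geq0$; then $\omega=c_0+\sigma\log2$.

**Assumption A.** $\omega,\phi,\psi>0$; $\rho:=\phi+\psi<1$; $0<\tau<1$; $\zeta_t$ is bounded; and $0<\beta:=\mathbb P(\zeta_t=1)<1$.

We assume this throughout. Put $\theta=(\omega,\phi,\psi)^{\mathsf T}$ and $a=\omega/(1-\psi)$, and let $\langle z\rangle$ be the distance from $z$ to $\mathbb Z$. The gradient $\dot\mu_t=\partial\mu_t/\partial\theta$ satisfies $\dot\mu_{t+1}=(1,X_t,\mu_t)^{\mathsf T}+\psi\dot\mu_t$.

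### 2.2 Stationarity and entropy rate

**Proposition 2.1.** *The chain $\mathbf s_t=(\mu_t,\dot\mu_t)$ is bounded from every starting point. It has a unique stationary law, which is ergodic. Two copies started in a bounded set can be coupled so that $E|\mathbf s_t-\mathbf s_t'|+E|X_t-X_t'|\le C\rho^t$.*

The proof uses the monotone coupling of Davis & Liu (2016) and Aknouche & Francq (2021). It does not need the irreducibility assumed by Liu & Yuan (2024, Proposition 3.1).

Let $\nu$ be the stationary law of $\mu_t$. The entropy rate is the stationary expectation

$$h=h(\theta)=-E\log p(X_t\mid\mu_t).$$

**Remark 2.1.** Let $h_\zeta$ be the entropy of $\zeta_t$. Each rounding has two outcomes, so $h\le h_\zeta+\log4$. If $a\ge1$, then $N_t\ge1$, and $X_t$ and the two roundings determine $\zeta_t$. In that case $h\ge h_\zeta$.

## 3 The conditional mean near the integers

The statistical results rest on the following property of the stationary law. There are $\gamma>0$ and matrices $G_m$ such that, for each integer $m\geq1$ and both signs,

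$$E\big[\dot\mu_t\dot\mu_t^{\mathsf T}\,1(0\le\pm(\mu_t-m)\le r)\big]=G_mr+O(r^{1+\gamma}),\qquad r\downarrow0. \tag{3.1}$$

The first coordinate of $\dot\mu_t$ is the constant $1/(1-\psi)$. So (3.1) includes an expansion of $\nu$ at $m$, and $G_m\ne0$ exactly when $\nu$ has positive density there. When (3.1) holds, define the finite sum

$$J=\frac12\sum_{m\ge1}(\alpha_m^++\alpha_m^-)G_m .$$

A *history* of a point $z_0$ is a sequence $(x_k,z_k)_{k\ge1}$ such that

$$z_k\in\operatorname{supp}\nu,\qquad z_{k-1}=\omega+\phi x_k+\psi z_k,\qquad \inf_kp(x_k\mid z_k)>0.$$

Its *gradient* is $\sum_{k\ge1}\psi^{k-1}(1,x_k,z_k)^{\mathsf T}$. A point is *reachable* if it has a history.

**Theorem 3.1.** *There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero with the following property. Fix $\tau,\phi,\psi$ and the law of $\zeta_t$ as in Assumption A.*

*(a) For almost every $\omega$ with $h<\log(1/\psi)$, (3.1) holds and $J=0$.*

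*(b) Let $\phi$ be irrational and $\psi\notin\mathcal E$. For almost every $\omega$ with $h>\log(1/\psi)$, (3.1) holds, and the range of $J$ contains the gradient of every history of every integer. In particular, $J\ne0$ if some integer is reachable.*

*(c) Let $\phi,\psi$ be as in (b), and let $\omega_0=m(1-\rho)$ for an integer $m\ge1$. If $h>\log(1/\psi)$ at $\omega_0$, then (3.1) holds with $J\ne0$ on a subset of positive measure of every neighbourhood of $\omega_0$.*

Below, "almost every $\theta$" means every irrational $\phi$, every $\psi\notin\mathcal E$ and almost every $\omega$.

**Remark 3.1.** Some condition such as reachability is needed in (b), because $J=0$ when $\operatorname{supp}\nu$ contains no integer. Part (c) involves no such condition. It applies near the parameters whose stationary mean is an integer.

**Remark 3.2.** Exceptional values of $\omega$ exist. If $\omega=m(1-\rho)$, then runs of the count $m$ give $\nu([m-\psi^k,m+\psi^k])\ge c\beta^k$. So (3.1) fails there when $\psi<\beta$.

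## 4 Efficient estimation

We observe $X_1,\dots,X_n$. As usual for conditional likelihoods, $\mu_1>0$ is a known constant and $\dot\mu_1=0$. For any $\theta'$, let $\mu_t(\theta')$ be computed from the data by the recursion in (2.1).

### 4.1 Lower bounds

Let $P_\theta^n$ be the law of the sample when $\tau$ and the law of $\zeta_t$ are known. Put

$$l_t=\partial_z\log p(X_t\mid z)\big|_{z=\mu_t},\qquad \Delta_n=\frac1{\sqrt{n\log n}}\sum_{t=1}^n\dot\mu_t\,l_t\,1(\langle\mu_t\rangle>n^{-1/2}).$$

**Theorem 4.1.** *Suppose that (3.1) holds at $\theta$. Let $\theta_n=\theta+u/\sqrt{n\log n}+u_n$, where $u\in\mathbb R^3$, $u_n\in\ker J$ and $u_n=o(n^{-1/2})$. Then, under $P_\theta^n$,*

$$\log\frac{dP^n_{\theta_n}}{dP^n_\theta}=u^{\mathsf T}\Delta_n-\tfrac12u^{\mathsf T}Ju+o_P(1),\qquad \Delta_n\longrightarrow N(0,J).$$

**Remark 4.1.** Let $J^+$ be the Moore–Penrose inverse of $J$. If $v$ is in the range of $J$, the local asymptotic minimax theorem (van der Vaart, 1998, Chapter 8) gives the bound $N(0,v^{\mathsf T}J^+v)$ for estimating $v^{\mathsf T}\theta$ at the rate $\sqrt{n\log n}$.

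Otherwise there is $u'\in\ker J$ with $v^{\mathsf T}u'\neq0$. For every $\epsilon_n=o(n^{-1/2})$, the total variation distance between $P_\theta^n$ and $P^n_{\theta+\epsilon_nu'}$ then tends to zero. So no estimator of $v^{\mathsf T}\theta$ is faster than $\sqrt n$ locally uniformly.

### 4.2 An adaptive estimator

Start from a $\sqrt n$-consistent estimator $\tilde\theta$, rounded to the grid $n^{-1/2}\mathbb Z^3$. One choice is the ARMA(1,1) moment estimator based on the sample mean and the first two sample autocorrelations. It is $\sqrt n$-consistent by Proposition 2.1 and the delta method.

Put $b=n^{-1/2}\log n$ and $g_t=\dot\mu_t(\tilde\theta)$. Let $m_t$ be the integer nearest to $\mu_t(\tilde\theta)$, and put $d_t=\mu_t(\tilde\theta)-m_t$.

1. Let $\hat{\mathcal S}_m$ be the set of values that $X_t$ takes at least $\sqrt n$ times among the $t$ with $m_t=m$ and $|d_t|\le b$.
2. For each $m$ with $\hat{\mathcal S}_m\ne\emptyset$, let $\mathcal T_m^\pm=\{t:m_t=m,\ \pm d_t>b\}$. For $t\in\mathcal T_m^\pm$, put
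$$Y_t=1(X_t\notin\hat{\mathcal S}_m),\qquad \hat\alpha_t=\sum_{j\in\mathcal T_m^\pm}Y_j\Big/\sum_{j\in\mathcal T_m^\pm}|d_j|.$$
3. Summing over the union of the sets $\mathcal T_m^\pm$, put
$$\hat\Sigma=n\,\mathrm{Id}+\sum_t\frac{\hat\alpha_t\,g_tg_t^{\mathsf T}}{|d_t|},\qquad \hat\theta=\tilde\theta+\hat\Sigma^{-1}\sum_tg_t\,\frac{Y_t-\hat\alpha_t|d_t|}{d_t}.$$

This is again a weighted least-squares step. Its response is the indicator of a count that would be impossible at the nearest integer.

**Theorem 4.2.** *Suppose that (3.1) holds at $\theta$. Then $\hat\theta-\theta=O_P(n^{-1/2})$ and $\hat\Sigma/(n\log n)\to J$ in probability. For every $v$ in the range of $J$,*

$$\sqrt{n\log n}\;v^{\mathsf T}(\hat\theta-\theta)=v^{\mathsf T}J^+\Delta_n+o_P(1)\longrightarrow N(0,v^{\mathsf T}J^+v).$$

*The same limit law holds under the alternatives $\theta_n$ of Theorem 4.1, with $\theta_n$ in place of $\theta$.*

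Combining the three theorems answers our question.

**Corollary 4.3.** *For almost every $\theta$ with $h\ne\log(1/\psi)$, the optimal rate for $v^{\mathsf T}\theta$, $v\neq0$, is $\sqrt{n\log n}$ if $v$ is in the range of $J$, and $\sqrt n$ otherwise. The estimator $\hat\theta$ attains it in both cases. The faster rate occurs for no $v$ if $h<\log(1/\psi)$. It occurs for some $v$ if $h>\log(1/\psi)$ and an integer is reachable.*

**Remark 4.2.** On the range of $J$, every estimator with a nondegenerate $\sqrt n$ limit has asymptotic efficiency zero. This includes the OLS and OWLS limits of Liu & Yuan (2024, Theorems 4.2–4.3).

## 5 The binomial design

The main simulations of Liu & Yuan (2024) use $\tau=1/2$ and $\zeta_t\sim\mathrm{Binomial}(2,1/2)$. Both regimes occur in this design.

**Proposition 5.1.** *Take this $\tau$ and this innovation law.*

*(a) For almost every $\theta$ with $\psi<2^{-7/2}$, we have $J=0$.*

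*(b) The matrix $J$ is positive definite for almost every $\theta$ in the open set*

$$\psi>\tfrac25,\qquad \omega>1-\psi,\qquad \omega+\phi<2(1-\psi),\qquad 3(1-\psi)<\omega+4\phi<4(1-\psi).$$

*For these $\theta$, $\sqrt{n\log n}\,(\hat\theta-\theta)\to N(0,J^{-1})$.*

The set in (b) is a neighbourhood of $(\log2,\,0.4,\,0.41)$.

## 6 Discussion

A count autoregression with bounded observations and geometric forgetting can have an optimal rate faster than $\sqrt n$. Whether it does depends on the fine structure of the law of its conditional mean. The gain uses the full specification (2.1), whereas least squares needs only moment assumptions. The gain is logarithmic, and we make no claim about its size in finite samples.

We have not treated the surface $h=\log(1/\psi)$, unbounded innovations, $\tau=1$, higher orders or the nonlinear part of the link. Above the threshold, we have not decided whether $J\ne0$ when the support of $\nu$ contains integers but none is reachable.

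## Supplementary Material

## S1 Proofs

The positive constants $C$ and $c$ may change from line to line. We write $\chi=\log(1/\psi)$ and $e(\xi)=e^{2\pi i\xi}$.

### S1.1 Proofs of Propositions 1.1 and 2.1

*Proof of Proposition 1.1.* The largest point of $\mathcal S_m$ is $m+\lceil m^\tau\rceil(\max\zeta-1)$. It increases strictly with $m$, so $\alpha_m^+>0$. By (1.1),

$$i(m\pm d)=\sum_x\frac{\{K_{m\pm1}(x)-K_m(x)\}^2}{p(x\mid m\pm d)}.$$

The terms with $x\notin\mathcal S_m$ add up to $\alpha_m^\pm/d$. The finitely many other terms are bounded. ∎

From (1.1) we also get $|l_t|\le1/\langle\mu_t\rangle$ and $\sum_x|p(x\mid z)-p(x\mid z')|\le2|z-z'|$.

*Proof of Proposition 2.1.* Since $X_t\le\mu_t+C(1+\mu_t^\tau)$ and $\rho<1$, the interval $(0,B]$ is invariant for all large $B$. This gives boundedness.

We next show that $K_m$ increases stochastically with $m$. Put $\eta_m=\odot_2(m^{2\tau},U)$, which is stochastically increasing. This settles the case $\zeta\ge1$. For $\zeta=0$ we need $m-\eta_m$ to be stochastically increasing. It lives on two adjacent integers, so it suffices that $E\eta_{m+1}\le E\eta_m+1$.

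This is clear for $m=0$. For $m\ge1$ put $j=\lceil m^\tau\rceil\le m$, so that $(m+1)^\tau\le m^\tau(j+1)/j$. Taking expectations in $(\eta_{m+1}-j)(\eta_{m+1}-j-1)\ge0$ gives

$$E\eta_{m+1}\le j+1-\frac{(j+1)^2}{2j+1}\Big(1-\frac{m^{2\tau}}{j^2}\Big)\le j+1-\frac{j^2}{2j-1}\Big(1-\frac{m^{2\tau}}{j^2}\Big)=E\eta_m+1.$$

Thus $p(\cdot\mid z)$ increases stochastically with $z$, and its mean is $z$. Under the quantile coupling,

$$E|X_t-X_t'|=E|\mu_t-\mu_t'|=\rho^{t-1}|\mu_1-\mu_1'|.$$

The bound for $\dot\mu_t$ follows from its recursion, because $\psi<\rho$. Hence the laws of $\mathbf s_t$ converge in Wasserstein distance to a limit that does not depend on the start. This limit is the unique stationary law, and uniqueness implies ergodicity. ∎

### S1.2 Transfer operators

Until the end of S1.4, $\phi$ and $\psi$ are fixed, and $\omega$ ranges over a compact neighbourhood $I$ of a point $\omega_0>0$. Choose an interval $Z=[\min I,B]$, with $B\ge1$, that is invariant for all $\omega\in I$. Let $\mathcal A=\{0,\dots,M\}$ contain all counts possible on $Z$. We keep $Z$ and $\mathcal A$ fixed when we shrink $I$.

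Put $F_x(z)=\min\{B,\omega+\phi x+\psi z\}$. The minimum has no effect when $p(x\mid z)>0$. For a word $w=(x_0,\dots,x_{L-1})$, put $z_0=z$, $z_{j+1}=F_{x_j}(z_j)$ and

$$F_w(z)=z_L,\qquad p_w(z)=\prod_jp(x_j\mid z_j),\qquad \pi(w)=\phi\sum_jx_j\psi^{L-1-j}.$$

If $p_w(z)>0$, then $F_w(z)-a=\pi(w)+\psi^L(z-a)$. Note that $\pi(w)$ does not depend on $\omega$.

Along the orbit started at $z_0=B$, define

$$q(w)=\prod_j\{p(x_j\mid z_j)+B\psi^{j/2}\}.$$

Two orbits driven by $w$ differ by at most $\psi^j|z-z'|$ at step $j$. Therefore, uniformly in $L$ and $\omega$,

$$\sup p_w\le q(w),\qquad \operatorname{Lip}(p_w)\le Cq(w),\qquad \sum_{|w|=L}q(w)=\prod_{j<L}(1+|\mathcal A|B\psi^{j/2})\le C. \tag{S.1}$$

We work on the complex $\frac12$-Hölder functions on $Z$, with norm $\|g\|=\|g\|_\infty+[g]$, where $[g]$ is the Hölder seminorm. Define

$$A_wg=p_w\cdot(g\circ F_w),\qquad \bar A(w)=\sup_{\omega\in I}\|A_w\|.$$

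Then $A_{ww'}=A_wA_{w'}$ and $\sup p_w\le\|A_w\|\le C_0q(w)$.

**Lemma S1.** *Let $h_-<h(\omega_0)<h_+$. There is $s\in(0,1)$ such that, for $I$ small enough and all $n$,*

$$\sum_{|w|=n}\bar A(w)^{1+s}\le Ce^{-sh_-n},\qquad \sum_{|w|=n}\bar A(w)^{1-s}\le Ce^{sh_+n}.$$

*Proof.* Take $\omega=\omega_0$. After normalization, $q$ is the law $\mathbb Q$ of the first $L$ symbols of a perturbed chain. At step $j$ this chain draws a uniform symbol with probability $O(\psi^{j/2})$, and otherwise it follows the model.

With probability close to one, no perturbation occurs after a large fixed time. From that time on, couple the chain with a stationary one. By Proposition 2.1 the symbols eventually agree, and the states then differ by $O(\psi^j)$. By the Borel–Cantelli lemma, the stationary chain has $p(X_j\mid\mu_j)\ge j^{-2}$ for all large $j$. So the ratio of the $j$th factor of $q$ to $p(X_j\mid\mu_j)$ tends to one. The ergodic theorem gives $-L^{-1}\log q\to h$ in $\mathbb Q$-probability.

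Fix $\kappa>0$. The variables $q^{\kappa/L}$ are bounded. For $L\geq2\kappa$, Jensen's inequality gives $E_{\mathbb Q}\,q^{-2\kappa/L}\le(E_{\mathbb Q}\,q^{-1})^{2\kappa/L}\le|\mathcal A|^{2\kappa}$. By uniform integrability,

$$\limsup_{L}\sum_{|w|=L}\{C_0q(w)\}^{1\pm\kappa/L}\le Ce^{\mp\kappa h},$$

where $C$ does not depend on $\kappa$. Choose $\kappa$ and then $L$ so large that the two sums are less than $e^{-\kappa h_-}$ and $e^{\kappa h_+}$. Each $q(w)$ is continuous in $\omega$, so for small $I$ these inequalities persist with $\sup_Iq(w)$ in place of $q(w)$. Take $s=\kappa/L$ and use $\bar A(ww')\le\bar A(w)\bar A(w')$. ∎

Put $\mathcal L_\xi=\sum_xe(\xi x)A_x$. The next lemma combines a Doeblin–Fortet inequality with a cancellation between pairs of paths, a standard scheme for twisted transfer operators.

**Lemma S2.** *Let $\phi$ be irrational and $\ell\ge2$. Uniformly in $L$, in the $\xi_j$ and in $\omega\in I$,*

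$$\|\mathcal L_{\xi_0}\cdots\mathcal L_{\xi_{L-1}}\|\le C\exp\big(-c\,\#\{j:\langle\xi_j\rangle\ge1/\ell\}\big).$$

*Proof.* Call the product $T$, so that $Tg=\sum_we(\sum_j\xi_jx_j)\,p_w\cdot(g\circ F_w)$. By (S.1),

$$\|Tg\|_\infty\le\|g\|_\infty,\qquad [Tg]\le C_1\|g\|_\infty+\psi^{L/2}[g].$$

Suppose that $\langle\xi_1\rangle\ge1/\ell$, and fix $z$. Pair the words $w=(x,k,v)$ and $w'=(x,k+1,v)$, where $k=\lfloor F_x(z)\rfloor$. Both $k$ and $k+1$ have probability at least $\beta\langle F_x(z)\rangle$ at the state $F_x(z)$. After them the two states differ by at most $\phi,\phi\psi,\phi\psi^2,\dots$. Hence

$$\sum_{\text{pairs}}\min\{p_w(z),p_{w'}(z)\}\ge\beta\sum_xp(x\mid z)\langle F_x(z)\rangle\prod_{j\ge0}(1-\phi\psi^j).$$

The law $p(\cdot\mid z)$ has at least two atoms. Since $\phi$ is irrational, at most one of them makes $F_x(z)$ an integer. So the right side is positive, and by compactness it is bounded below on $I\times Z$.

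The phases within a pair differ by the factor $e(\xi_1)$, and $|1+e(\xi_1)|\le2\cos(\pi/\ell)$. It follows that, for some $c_1\in(0,1)$,

$$\|Tg\|_\infty\le(1-c_1)\|g\|_\infty+\psi^{(L-2)/2}[g].$$

In the equivalent norm $\|g\|_\infty+c_1[g]/(2C_1)$, the operator $T$ thus has norm at most $1-c_1/2$ once $L\ge L_0$.

Now take a general product in which $k$ indices satisfy $\langle\xi_j\rangle\ge1/\ell$. It splits into an initial factor of bounded norm and at least $k/L_0-2$ factors of the above kind. ∎

### S1.3 Smoothness above the threshold

We use three published results. There is a set $\mathcal E$ of Hausdorff dimension zero such that (F1) and (F2) hold for all $\psi\in(0,1)\setminus\mathcal E$.

**(F1)** (Erdős–Kahane; see Shmerkin, 2014, Proposition 2.2.) There is an integer $\ell\geq2$ such that, for all large $n$ and all $t\in[1,1/\psi]$, more than $n/\ell$ indices $0\le j<n$ satisfy $\langle t\psi^{-j}\rangle\ge1/\ell$.

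**(F2)** (Hochman, 2014, Theorem 1.8.) For every $M$ there is $\epsilon>0$ such that, for infinitely many $n$, distinct sums $\sum_{j<n}x_j\psi^j$ with $x_j\in\{0,\dots,M\}$ come from distinct digit strings, and distinct strings give sums at least $\epsilon^n$ apart. This property is called exponential separation.

**(F3)** (Shmerkin, 2019, Theorem 6.2, with $q=2$.) Let $\sigma$ be the law of $\sum_{i\geq0}\lambda^it_i$, where $0<\lambda<1$ and the $t_i$ are i.i.d. on a finite set. Suppose that the system is exponentially separated and that every atom of $t_i$ has mass at most $\lambda$. Then $\sum_Q\sigma(Q)^2\le r^{1-o(1)}$ as $r\downarrow0$, where $Q$ ranges over a grid of intervals of length $r$.

For a function $H\ge0$ of the state, define under the stationary law

$$\nu_\omega^H(\cdot)=E\big[H(\mathbf s_t)\,1(\mu_t-a\in\cdot)\big].$$

Thus $\nu^1_\omega$ is a translate of $\nu$.

**Lemma S3.** *Let $\phi$ be irrational, $\psi\notin\mathcal E$ and $h(\omega_0)>\chi$. For $I$ small enough there is $\gamma>0$ such that*

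$$\|\nu^1_\omega-\nu^1_\omega(\cdot+v)\|_{TV}\le C|v|^\gamma\qquad\text{for all }\omega\in I\text{ and }v\in\mathbb R.$$

The idea of taking dimension from most digits and Fourier decay from the others is due to Shmerkin (2014). It requires a convolution structure, which our measure lacks. Step 3 below supplies a substitute.

*Proof.* Fix $\chi<h'<h_-<h(\omega_0)$ and an integer $R$ with $(R-1)h'>R\chi$. We shall choose a small $\delta>0$ and then a large $L$. Let $n=NL$, where $N\to\infty$ through multiples of $R$. In Steps 1–4, $C$ and $c$ do not depend on $\delta,L,N$ or $\omega$.

*Step 1: light and heavy words.* Given $L$, shrink $I$ so that $\sum_{|w|=L}\bar A(w)\le C$. This is possible by (S.1) and the continuity of $q$. Call a word of length $L$ *light* if $\bar A(w)\le e^{-h'L}$, and *heavy* otherwise. Lemma S1 gives

$$\sum_{w\text{ heavy}}\bar A(w)\le e^{sh'L}\sum_w\bar A(w)^{1+s}\le Ce^{-cL}. \tag{S.2}$$

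Let $\mathsf p$ be the probability on light words that is proportional to $\bar A$. Since $\sum_w\bar A(w)\ge1$, for large $L$ we have $\mathsf p\le2e^{-h'L}$, and $\bar A\le C\mathsf p$ on light words.

Write the last $n$ stationary counts as blocks $w_{N-1},\dots,w_0$ of length $L$, with $w_0$ the most recent. Let $\lambda$ be the law of $\sum_{i<N}\psi^{iL}\pi(w_i)$. This sum differs from $\mu_t-a$ by $O(\psi^n)$.

Let $\lambda_D$ be the part of $\lambda$ on which the set of heavy blocks is $D$. Put $\lambda'=\sum_{|D|\le\delta N}\lambda_D$ and $\lambda''=\lambda-\lambda'$. By (S.2),

$$\|\lambda''\|_{TV}\le C^Ne^{-c\delta n}. \tag{S.3}$$

Fix $D$ with $|D|\le\delta N$. Then

$$\hat\lambda_D(\xi)=\int T_{N-1}(\xi)\cdots T_0(\xi)1\,d\nu,\qquad T_i(\xi)=\sum_we\big(\xi\psi^{iL}\pi(w)\big)A_w, \tag{S.4}$$

where the sum is over heavy words if $i\in D$ and over light words otherwise.

*Step 2: active blocks.* Let $\Xi=\{\xi:\psi^{-n/2}\le|\xi|\le\psi^{-n}\}$. By (F1), for large $n$ and $\xi\in\Xi$, at least $n/(3\ell)$ indices $0\le j<n$ satisfy $\langle\phi\xi\psi^j\rangle\ge1/\ell$. Call block $i$ *active* if $[iL,(i+1)L)$ contains at least $L/(6\ell)$ of them. There are at least $N/(6\ell)$ active blocks.

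Take $\delta<1/(12\ell R)$. Then some residue class $i_0$ modulo $R$ contains a set $\Gamma$ of at least $N/(12\ell R)$ active blocks outside $D$. Hence $\Xi$ is covered by at most $2^N$ sets $\Xi_\Gamma$, on each of which all blocks of one such $\Gamma$ are active. Lemma S2 and (S.2) give

$$\|T_i(\xi)\|\le Ce^{-c_2L},\qquad i\in\Gamma,\ \xi\in\Xi_\Gamma .$$

*Step 3: separating the frequency from the operators.* Consider finite representations $T_i(\xi)=\sum_\kappa c_{i\kappa}(\xi)\mathcal B_{i\kappa}$, in which the $\mathcal B_{i\kappa}$ do not depend on $\xi$ and $|c_{i\kappa}|\le1$ on $\Xi_\Gamma$. Call $\sum_\kappa\|\mathcal B_{i\kappa}\|$ the *cost*. The representation in (S.4) has cost at most $C$. We claim that for $i\in\Gamma$ there is one of cost at most $Ce^{-cL}$.

Let $\Pi$ be linear interpolation at $k$ equally spaced nodes $\mathsf z_j$ of $Z$, endpoints included, and let $\varphi_j$ be the hat functions. Then $\|\Pi\|\le C$ and $\|\varphi_j\|\le Ck^{1/2}$. Also,

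$$\|g-\Pi g\|_\infty\le Ck^{-1/2}[g],\qquad \|g-\Pi g\|\le Ck^{-1/2}\operatorname{Lip}(g).$$

By (S.1), $A_w$ is within $Cq(w)\psi^{L/2}$ of the rank-one operator $g\mapsto g(F_w(B))\,p_w$. Applying the two interpolation bounds to that operator, we get

$$\|A_w-\Pi A_w\Pi\|\le Cq(w)(k^{-1/2}+\psi^{L/2}).$$

So $T_i-\Pi T_i\Pi=\sum_we(\xi\psi^{iL}\pi(w))(A_w-\Pi A_w\Pi)$ has cost at most $C(k^{-1/2}+\psi^{L/2})$. On the other hand,

$$\Pi T_i(\xi)\Pi g=\sum_{j,j'}\big(T_i(\xi)\varphi_{j'}\big)(\mathsf z_j)\;g(\mathsf z_{j'})\,\varphi_j .$$

This has $k^2$ terms, with coefficients at most $Ck^{1/2}e^{-c_2L}$ and operators of norm at most $Ck^{1/2}$. After rescaling the coefficients, its cost is at most $Ck^3e^{-c_2L}$. The choice $k=\lceil e^{c_2L/4}\rceil$ proves the claim.

*Step 4: an $L^2$ bound.* Let $\Lambda$ be the union of $D$ and the residue class of $i_0$. Insert the representations of Step 3 into (S.4) for all $i\in\Lambda$. On $\Xi_\Gamma$ we obtain

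$$\hat\lambda_D(\xi)=\sum_{\boldsymbol\kappa}c_{\boldsymbol\kappa}(\xi)\,\hat\sigma_{\boldsymbol\kappa}(\xi),\qquad |c_{\boldsymbol\kappa}|\le1,\qquad |\sigma_{\boldsymbol\kappa}|\le C^N\Big(\prod_{i\in\Lambda}\|\mathcal B_{i\kappa_i}\|\Big)\sigma.$$

Here the $\sigma_{\boldsymbol\kappa}$ are complex measures that do not depend on $\xi$. The measure $\sigma$ is the law of $\sum_{i<N,\,i\notin\Lambda}\psi^{iL}\pi(w_i)$ for independent $w_i\sim\mathsf p$.

Let $\sigma_*$ be the law of the corresponding sum over all $i\ge0$ with $i\not\equiv i_0 \pmod R$. It has the form in (F3), with ratio $\psi^{RL}$. It is exponentially separated by (F2), since the minimal gap there is nonincreasing in $n$. Its weights are at most $(2e^{-h'L})^{R-1}<\psi^{RL}$ for large $L$.

Require each block of $\sigma_*$ that lies in $D$ to equal the most likely word. This event has probability at least $|\mathcal A|^{-\delta n}$. On it, the two sums differ by a constant plus $O(\psi^n)$. By (F3), on a grid of mesh $\psi^n$,

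$$\psi^{-n}\sum_Q\sigma(Q)^2\le|\mathcal A|^{2\delta n}e^{o(n)}.$$

The $o(n)$ term depends only on $\sigma_*$, and so not on $\omega$ or $D$.

For any complex measure $\sigma'$, Plancherel's theorem applied to $\sigma'*1_{[-r/4,r/4]}$ gives

$$\int_{|\xi|\le1/r}|\hat\sigma'|^2\,d\xi\le Cr^{-1}\sum_Q|\sigma'|(Q)^2 .$$

Apply this with $r=\psi^n$ to each $\sigma_{\boldsymbol\kappa}$. Then sum over $\boldsymbol\kappa$, $\Gamma$ and $D$, using the costs from Step 3. The result is

$$\|\hat\lambda'\|_{L^2(\Xi)}\le C^N\exp\Big\{-\frac{cn}{12\ell R}+\delta n\log|\mathcal A|+o(n)\Big\}. \tag{S.5}$$

Since $C^N=e^{n(\log C)/L}$, we can choose $\delta$ and then $L$ so that (S.3) and (S.5) both decay exponentially in $n$.

*Step 5: conclusion.* Let $k_r$ be a Littlewood–Paley kernel at the dyadic scale $r$. Thus $k_r=r^{-1}k_1(\cdot/r)$ for a Schwartz function $k_1$ whose transform is supported in $1/2\le|\xi|\le2$. Choose $n$ with $\psi^{3n/4}\asymp r$. Our measures have bounded support, so

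$$\|k_r*\nu^1_\omega\|_1\le C\big(\psi^n/r+\|\lambda''\|_{TV}+\|\hat\lambda'\|_{L^2(\Xi)}+r\big)\le Cr^\gamma$$

for some $\gamma\in(0,1)$. By Bernstein's inequality, translation by $v$ changes this piece by at most $Cr^\gamma\min(1,|v|/r)$ in $L^1$. It changes the low-frequency part by $O(|v|)$. Summing over dyadic $r$ finishes the proof. ∎

### S1.4 Proof of Theorem 3.1

We need $\nu^H_\omega$ near the point $m-a$, and both the measure and the point move with $\omega$. We therefore find a null set of points that works for all $\omega$ at once.

**Lemma S4.** *Suppose that $h(\omega_0)<\chi$, or that the hypotheses of Lemma S3 hold. For $I$ small enough there is $\gamma>0$ with the following property. For every Lipschitz $H\ge0$ and almost every $y\in\mathbb R$, there is a continuous function $\omega\mapsto f^H_\omega(y)$ on $I$ such that*

$$\nu_\omega^H([y,y+r])=f_\omega^H(y)r+O(r^{1+\gamma})\quad\text{uniformly in }\omega\in I,$$

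*and likewise for $[y-r,y]$. If $h(\omega_0)<\chi$, this function is zero.*

*Proof.* Suppose first that $h(\omega_0)<h_+<\chi$. Put

$$O_n(y)=\psi^{-n}\sup_{\omega\in I}\nu^1_\omega([y-\psi^n,y+\psi^n])\le\psi^{-n}\sum_{|w|=n}\bar A(w)\,1(|\pi(w)-y|\le C\psi^n).$$

By the subadditivity of $x\mapsto x^{1-s}$ and Lemma S1, $\int O_n^{1-s}\,dy\le C(\psi e^{h_+})^{sn}$. Since $\psi e^{h_+}<1$, the sequence $O_n(y)$ decays exponentially for almost every $y$. This proves the first case.

Now assume the hypotheses of Lemma S3. Let $k$ be any function with

$$\int k=0,\qquad \|k\|_1\le2,\qquad \operatorname{supp}k\subset[-3r,3r],\qquad \operatorname{Lip}(k)\le Cr^{-4}.$$

We claim that, for some $\gamma_2>0$,

$$\int\sup_{\omega\in I}|k*\nu_\omega^H(y)|\,dy\le Cr^{\gamma_2}. \tag{S.6}$$

First fix $\omega$. The last $j$ counts determine $\mathbf s_t$ up to $O(j\psi^j)$. So, up to $O(j\psi^j)$ in total variation, $\nu^H_\omega$ is a combination with bounded coefficients of the images of the measures $p_w\nu$, $|w|=j$, under $z\mapsto\pi(w)+\psi^j(z-a)$. By Lemma S3 and (S.1), translation by $v$ changes such an image by at most $Cq(w)(|v|\psi^{-j})^\gamma$. Taking $\psi^j\asymp r^{1/2}$ gives

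$$\|k*\nu_\omega^H\|_1\le Cr^{\gamma_1},$$

where $0<\gamma_1<1/2$. The exponent $\gamma_1$ is unaffected by shrinking $I$.

Next let $n=\lceil C_2\log(1/r)\rceil$ and

$$\lambda_\omega=\sum_{|w|=n}p_w(B)H_w\,\delta_{\pi(w)},$$

where $H_w$ is the value of $H$ after the word $w$ from the state $(B,0)$. By Proposition 2.1, for $C_2$ large,

$$\|k*(\nu_\omega^H-\lambda_\omega)\|_\infty\le Cr^{-4}\rho^n\le Cr.$$

All these functions vanish outside a fixed bounded set.

The atoms of $\lambda_\omega$ do not move with $\omega$. Each factor of $p_w(B)$ is $(1-\psi)^{-1}$-Lipschitz in $\omega$. It is therefore at most its value at $\omega_0$ plus $|I|/(1-\psi)$. The product of these upper bounds, summed over $w$, equals $\{1+|\mathcal A||I|/(1-\psi)\}^n$. Hence

$$\sum_w\operatorname{Lip}_\omega\{p_w(B)H_w\}\le Cn|I|^{-1}r^{-C_3|I|}.$$

Comparing each $\omega$ with the nearest point of a net of mesh $\epsilon$ in $I$, we get

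$$\int\sup_{\omega\in I}|k*\lambda_\omega|\,dy\le C\epsilon^{-1}r^{\gamma_1}+C\epsilon\,n|I|^{-1}r^{-C_3|I|}.$$

Take $\epsilon=r^{\gamma_1/2}$ and shrink $I$ so that $C_3|I|<\gamma_1/4$. This proves (S.6).

Let $g_{r,\omega}$ be the convolution of $\nu^H_\omega$ with the triangular density on $[-r^2,r^2]$. It is continuous in $\omega$, being a uniform limit of the corresponding convolutions of $\lambda_\omega$ as $n\to\infty$. By (S.6), the function

$$\sup_\omega|g_{r,\omega}(y)-g_{r/2,\omega}(y)|+\frac1r\int_{-2r}^{2r}\sup_\omega|g_{r,\omega}(y+v)-g_{r,\omega}(y)|\,dv$$

has integral $O(r^{\gamma_2})$ in $y$. For almost every $y$ it is therefore $O(r^{\gamma_2/2})$ along dyadic $r$.

For such $y$, the first term shows that $g_{r,\omega}(y)$ converges uniformly in $\omega$, at this rate, to a limit $f_\omega^H(y)$. For $r/2\le r'\le r$, the mass $\nu_\omega^H([y,y+r'])$ lies between the integrals of $g_{r,\omega}$ over $[y+r^2,y+r'-r^2]$ and over $[y-r^2,y+r'+r^2]$. The second term now gives the expansion. The left intervals are treated in the same way. ∎

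Put $\underline f_\omega(y)=\liminf_{r\downarrow0}r^{-1}\nu_\omega^1([y,y+r])$. The next lemma uses a density-point argument in the spirit of Mauldin & Simon (1998).

**Lemma S5.** *Assume the hypotheses of Lemma S3, and let $y(\omega)$ be a nonconstant affine function. Suppose that $a+y(\omega)$ is reachable at $\omega=\omega_0$. Then $\{\omega:\underline f_\omega(y(\omega))>0\}$ has positive upper Lebesgue density at $\omega_0$.*

*Proof.* Take a history $(x_k,z_k)$ at $\omega_0$ with $p(x_k\mid z_k)\ge2\epsilon$ for all $k$. Put $y_0=y$ and $y_k=(y_{k-1}-\phi x_k)/\psi$, so that $a+y_k=z_k$ at $\omega_0$. Stationarity gives

$$\underline f_\omega(y_{k-1})\ge\psi^{-1}p(x_k\mid a+y_k)\,\underline f_\omega(y_k). \tag{S.7}$$

Let $I_k=\{\omega:|y_k(\omega)-y_k(\omega_0)|\le\epsilon\}$. These intervals are centred at $\omega_0$ and shrink to it. For large $k$, $\omega\in I_k$ and $1\le j\le k$, we have $|a+y_j(\omega)-z_j|<2\epsilon$, and so $p(x_j\mid a+y_j(\omega))>0$. By (S.7), $\underline f_\omega(y_k(\omega))>0$ then implies $\underline f_\omega(y(\omega))>0$.

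By Lemma S3, $\nu^1_{\omega_0}$ is absolutely continuous, and $f^1_{\omega_0}$ is its density. Let $P=\{f^1_{\omega_0}>0\}$. The Lebesgue measure of $P\cap[y-\epsilon,y+\epsilon]$ is continuous in $y$ and positive on the compact support of $\nu^1_{\omega_0}$. So it is at least some $c>0$ there. In particular, $P\cap y_k(I_k)$ has measure at least $c$.

By the continuity in Lemma S4, the sets

$$P_k=\{y:f^1_\omega(y)>0\text{ for all }\omega\in I_k\}$$

increase to $P$ up to a null set. For large $k$, the set $P_k\cap y_k(I_k)$ thus has measure at least $c/2$. Since $y_k$ is affine, $\underline f_\omega(y(\omega))>0$ on a fraction at least $c/(4\epsilon)$ of $I_k$. ∎

*Proof of Theorem 3.1.* Cover each of the sets $\{h<\chi\}$ and $\{h>\chi\}$ by countably many neighbourhoods from Lemma S4. Apply that lemma with $H$ equal to each entry of $\dot\mu_t\dot\mu_t^{\mathsf T}$; these entries are nonnegative. For almost every $\omega$, the points $m-\omega/(1-\psi)$ avoid the exceptional null sets. This proves (3.1) and part (a).

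For (b), consider the countably many affine functions $y(\omega)=\psi^{-|w|}\{m-a-\pi(w)\}$. By Lemma S5 and the Lebesgue density theorem, for almost every $\omega$ with $h>\chi$ we have $\underline f_\omega(y(\omega))>0$ for all $m$ and $w$ such that $a+y(\omega)$ is reachable.

Fix such an $\omega$, and take a history of $m$ with gradient $\mathbf g$. For $w=(x_k,\dots,x_1)$ we have $a+y(\omega)=z_k$, which is reachable. So, for small $r$, the event that the last $k$ counts form $w$ and $\mu_t\in[m,m+r]$ has probability at least $c_kr$. On this event $|\dot\mu_t-\mathbf g|\le Ck\psi^k$.

If $u^{\mathsf T}\mathbf g\ne0$, taking $k$ large shows that $u^{\mathsf T}G_mu>0$. Since $\alpha_m^+>0$, we get $u^{\mathsf T}Ju>0$. Thus $\mathbf g$ is orthogonal to $\ker J$, which proves (b).

For (c), let $\omega=\omega_0$. From any state $z$, the count $x$ obtained by rounding $z$ towards $m$ has positive probability, and $|F_x(z)-m|\le\rho|z-m|$. So $m\in\operatorname{supp}\nu$, and $x_k=z_k=m$ is a history of $m$. Apply Lemmas S4 and S5 with $y(\omega)=m-a$. ∎

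### S1.5 Proofs of Theorems 4.1 and 4.2

The counts are bounded under $P_\theta^n$. Hence $\mu_t(\cdot)$ has uniformly bounded first and second derivatives near $\theta$.

**Lemma S6.** *Assume (3.1). Let $\theta_n'=\theta+O(n^{-1/2})$ be deterministic, and let $n^{-1/2}\le b\le n^{-1/2}\log n$. Fix $m\geq1$, and put $d_t=\mu_t(\theta_n')-m$, $g_t=\dot\mu_t(\theta_n')$ and $n_m=\#\{t\le n:|d_t|\le b\}$. Under $P^n_\theta$:*

*(i) $(n\log n)^{-1}\sum_tg_tg_t^{\mathsf T}|d_t|^{-1}1(b<\pm d_t\le\frac12)\to G_m/2$ in probability.*

*(ii) $n_m=O_P(nb)$, and $\sum_t|u^{\mathsf T}g_t|/(|d_t|+b)=O_P(n)$ for $u\in\ker J$.*

*(iii) Let $b=n^{-1/2}\log n$. If $G_m=0$, then $n_m=o_P(\sqrt n)$. If $G_m\ne0$, then with probability tending to one, $n_m\ge cnb$ and $\sum_t|d_t|1(b<\pm d_t\le\frac12)\ge cn$.*

*Proof.* Let $V$ be a function of the state with $|V|\le C/b$ and $\operatorname{Lip}(V)\le Cn$. Let $\bar V$ be its stationary mean. Proposition 2.1 gives

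$$\big|E\{V(\mathbf s_{t+k})\mid\mathbf s_t\}-\bar V\big|\le C\min(1/b,\,n\rho^k).$$

As an estimator of $\bar V$, the average $n^{-1}\sum_tV(\mathbf s_t)$ therefore has

$$\text{bias }O\Big(\frac{\log n}{nb}\Big)\qquad\text{and mean squared error }O\Big(\frac{\log n}{nb^2}\Big). \tag{S.8}$$

Write $d=\mu-m$. By (3.1), $V_0=b/(d^2+b^2)$ has $\bar V_0=O(1)$. So $\sum_tV_0(\mathbf s_t)=O_P(n)$, which gives $n_m=O_P(nb)$.

For (i), take $V=\dot\mu\dot\mu^{\mathsf T}\max(\pm d,0)/(d^2+b^2)$. Integration by parts in (3.1) gives $\bar V=G_m\log(1/b)+O(1)$. Since $|d_t-(\mu_t-m)|+|g_t-\dot\mu_t|\le Cb$, the summand in (i) differs from $V(\mathbf s_t)$ by at most $C\{1+V_0(\mathbf s_t)\}$. Now use (S.8).

For (ii), $u\in\ker J$ implies $u^{\mathsf T}G_mu=0$. By (3.1) and the Cauchy–Schwarz inequality, $E[|u^{\mathsf T}\dot\mu|1(|d|\le r)]=O(r^{1+\gamma/2})$. So $V=|u^{\mathsf T}\dot\mu|/(|d|+b)$ has $\bar V=O(1)$. Use the bias bound and Markov's inequality.

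For (iii), the mean squared error in (S.8) tends to zero. If $G_m=0$, take $V=b^{-1}\max(1-|d|/(4b),0)$, for which $\bar V=O(b^\gamma)$, and use the bias bound. If $G_m\ne0$, take $V=b^{-1}\max(1-2|d|/b,0)$, for which $\bar V$ has a positive limit. For the last claim, take a fixed Lipschitz $V\ge0$ with compact support in $0<\pm d<1/2$ and $\bar V>0$. ∎

*Proof of Theorem 4.1.* Put

$$\delta_t=\mu_t(\theta_n)-\mu_t,\qquad Z_t=\frac{p(X_t\mid\mu_t+\delta_t)}{p(X_t\mid\mu_t)}-1.$$

The likelihood ratio is $\prod_t(1+Z_t)$. Uniformly in $t$, we have $\delta_t=o(n^{-1/2})$ and $\delta_t=\dot\mu_t^{\mathsf T}(\theta_n-\theta)+o(1/n)$.

By Lemma S6(ii), there are $O_P(\sqrt n)$ times with $\langle\mu_t\rangle\le n^{-1/2}$. The conditional mean of $|Z_t|$ is at most $2|\delta_t|$. So the sum of $|Z_t|$ over these times is $o_P(1)$, and their factors can be dropped.

At the remaining times, $\mu_t$ and $\mu_t+\delta_t$ lie between the same two integers. By (1.1), $Z_t=\delta_tl_t$ exactly. These are martingale differences, and they are uniformly $o(1)$.

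The increments of $\Delta_n$ are $O((\log n)^{-1/2})$. By Proposition 1.1 and Lemma S6(i), its predictable variation tends to $J$. The martingale central limit theorem gives $\Delta_n\to N(0,J)$.

The difference $\sum Z_t-u^{\mathsf T}\Delta_n$ is a martingale whose predictable variation is at most

$$C\sum_t\frac{(u_n^{\mathsf T}\dot\mu_t)^2+n^{-2}}{\langle\mu_t\rangle}\,1(\langle\mu_t\rangle>n^{-1/2}).$$

This is $o_P(1)$ by Lemma S6(ii). Thus $\sum Z_t=u^{\mathsf T}\Delta_n+o_P(1)$ and $\sum Z_t^2\to u^{\mathsf T}Ju$. Expanding the logarithm completes the proof. ∎

*Proof of Theorem 4.2.* We use Le Cam's discretization argument. With high probability, $\tilde\theta$ lies among a bounded number of grid points within $O(n^{-1/2})$ of $\theta$. So it suffices to treat a deterministic sequence $\tilde\theta=\theta+O(n^{-1/2})$.

*The supports.* Among the $n_m$ times used in the first step, a value $x$ occurs $n_m\{K_m(x)+O(b)\}+O_P(\sqrt{nb})$ times. By Lemma S6, with probability tending to one, $\hat{\mathcal S}_m=\mathcal S_m$ when $G_m\ne0$ and $\hat{\mathcal S}_m=\emptyset$ otherwise. Only finitely many $m$ occur, and $m=0$ is not selected because $\mu_t$ is bounded away from zero. We may therefore replace the estimated sets by these limits. The sets $\mathcal T_m^\pm$ are then predictable.

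*The slopes.* For $t\in\mathcal T_m^\pm$ write $\alpha_t=\alpha_m^\pm$. For large $n$, the points $\mu_t$ and $\mu_t(\tilde\theta)$ lie on the same side of $m$. By (1.1), the conditional mean of $Y_t$ is

$$\bar Y_t=\alpha_t|\mu_t-m|=\alpha_t|d_t|+\alpha_t\operatorname{sgn}(d_t)\{g_t^{\mathsf T}(\theta-\tilde\theta)+O(1/n)\}. \tag{S.9}$$

With Lemma S6(iii), this gives $\hat\alpha_t-\alpha_t=O_P(n^{-1/2})$.

*The expansion.* Put

$$\Sigma=\sum_t\frac{\alpha_tg_tg_t^{\mathsf T}}{|d_t|},\qquad M_n=\sum_tg_t\frac{Y_t-\bar Y_t}{d_t}.$$

By Lemma S6(i), $\Sigma/(n\log n)\to J$ and $\hat\Sigma-\Sigma=O_P(n)$. By (S.9),

$$\sum_tg_t\frac{Y_t-\hat\alpha_t|d_t|}{d_t}=M_n+\Sigma(\theta-\tilde\theta)+O_P(\sqrt n).$$

Consequently,

$$\hat\Sigma(\hat\theta-\theta)=M_n+O_P(\sqrt n). \tag{S.10}$$

Since $|\mu_t-m|/|d_t|=1+O(1/\log n)$, the predictable variation of $M_n$ is $\{1+o(1)\}\Sigma+O(n)$. Also, for $t\in\mathcal T_m^\pm$, the conditional mean of $Y_tl_t$ is $\alpha_t\operatorname{sgn}(d_t)$. So the predictable variations of $M_n/\sqrt{n\log n}$ and $\Delta_n$, and their predictable covariation, all tend to $J$. Hence

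$$M_n/\sqrt{n\log n}=\Delta_n+o_P(1).$$

For $u\in\ker J$, Lemma S6(ii) gives $\hat\Sigma u=O_P(n)$ and $u^{\mathsf T}M_n=O_P(\sqrt n)$.

*Inversion.* Let $W_n$ be multiplication by $\sqrt{n\log n}$ on the range of $J$ and by $\sqrt n$ on its kernel. In this decomposition, the off-diagonal blocks of $W_n^{-1}\hat\Sigma W_n^{-1}$ are $o_P(1)$. Its first diagonal block tends to $J$, and its second is at least the identity.

By (S.10), $W_n(\hat\theta-\theta)=O_P(1)$, and its component in the range of $J$ is $J^+\Delta_n+o_P(1)$. The statement about the alternatives follows from Theorem 4.1 and Le Cam's third lemma. ∎

### S1.6 Proof of Proposition 5.1

Here $h_\zeta=\frac32\log2$. Part (a) follows from Remark 2.1 and Theorem 3.1(a).

In (b) we have $a>1$, so $h\ge\frac32\log2>\log\frac52>\chi$. By Theorem 3.1(b), it suffices to find histories of integers whose gradients span $\mathbb R^3$.

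We have $\mathcal S_2=\{0,\dots,4\}$ and $\mathcal S_3=\{1,\dots,5\}$. So the counts $1,2,3,4$ have positive probability at every $z\in(1,4)$. Let $v_x=(\omega+\phi x)/(1-\psi)$ be the fixed point of $F_x$, and let $V=[v_1,v_4]$. The hypotheses give

$$1<v_1<2<3<v_4<4,\qquad \phi/\psi<|V|/2 .$$

Hence $V=\bigcup_{x=1}^4F_x(V)$.

The support of $\nu$ meets $(1,4)$, because $\mu_t\ge a>1$ and $E\mu_t=\omega/(1-\rho)<4$. It therefore contains the attractor $V$ of these four maps. So every backward orbit in $V$ that uses these counts is a history.

The gradient of a history of $m$ is

$$\Big(\frac1{1-\psi},\ \frac{m-a}\phi,\ \sum_{k\ge1}\psi^{k-1}z_k\Big)^{\mathsf T}.$$

Both $2$ and $3$ are reachable. It remains to find two histories of $2$ with different third coordinates. We use the classical greedy and lazy expansions.

For $z\in V$, let $z^-$ and $z^+$ be the least and the greatest of its preimages in $V$. The preimages under $F_1,\dots,F_4$ are spaced $\phi/\psi$ apart. So $z^-$ comes from the count $4$ or lies below the midpoint of $V$. Likewise, $z^+$ comes from the count $1$ or lies above the midpoint. It follows that $z\le z'$ implies $z^-\le(z')^+$. Iterating the two rules from the point $2$ gives histories with $z_k\le z_k'$ for all $k$.

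Suppose that they coincide. Then at each step either $x_k=4$ and $z_k$ is above the midpoint, or $x_k=1$ and $z_k$ is below it. Since $z_{k-1}$ lies between $z_k$ and $v_{x_k}$, the count $x_k$ never changes. This forces $2\in\{v_1,v_4\}$, which is false. So $z_k<z_k'$ for some $k$, and the third coordinates differ. ∎
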